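# How Many Eigenvalues Escape from the Real Axis in a Non-Hermitean Random Hopping Chain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feinberg and Zee asked what fraction of the eigenvalues of a real random hopping chain becomes complex when the amplitudes may be negative. We answer this for the disorder-averaged fraction, in open chains with bounded, independent, identically distributed bonds whose laws have sufficiently regular densities. The pure $\pm1$ model is not covered. We give an exact formula for the limiting fraction and show that a positive fraction stays real. Let $p$ be the probability that the two amplitudes on a bond have opposite signs. As $p\to0$, with the laws of the moduli fixed, the escaped fraction is $\frac13p\log\frac1p+O(p)$. The coefficient $\frac13$ does not depend on those laws. All but $O(p)$ of this fraction lies exactly on the imaginary axis, at distances $\exp(-p^{-\alpha})$ from the origin, with $\alpha$ asymptotically uniform on $[0,\frac12]$.

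## 1. Introduction

Random chains with non-hermitean hopping have been used to describe flux lines in superconductors [2] and networks of excitatory and inhibitory neurons [3]. The simplest real model without site energies is

$$E\psi_j=s_j\psi_{j+1}+t_{j-1}\psi_{j-1},\qquad 1\le j\le N,\qquad \psi_0=\psi_{N+1}=0. \tag{1}$$

Its eigenvalues depend only on the products $R_j=s_jt_j$, which we take to be independent copies of a real random variable $R$. If every $R_j$ is positive, a gauge transformation makes (1) hermitean. Feinberg and Zee [1, Section 6] noted this and asked for the fraction of eigenvalues that leave the real axis once negative amplitudes are allowed. We call a bond with $R_j<0$ a *defect* and put $p=\Pr(R<0)$.

Much of the later work concerns the spectrum, as a set, for $R=\pm1$ [4, 5, 6]. Goldsheid and Khoruzhenko [7] obtained the limiting eigenvalue distribution of non-hermitean Jacobi matrices from a Thouless formula. Such a weak limit cannot tell an eigenvalue on an axis from one very near it. Amir, Hatano and Nelson [3] found numerically that finite fractions condense on both axes. Exactly real eigenvalues were established by Goldsheid and Sodin [8] for the Hatano–Nelson ring, where all the products are positive. We know of no earlier calculation of the fraction asked for in [1].

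A small number of defects need not have a small effect. Put a single defect $R=-1$ in the middle of a uniform chain of $2n$ sites, a case studied by Davies and Levitin [9]. The characteristic polynomial is the sum of the squares of those of the uniform chains with $n$ and $n-1$ sites. Hence *no* eigenvalue is real, and any useful upper bound must rely on the disorder.

We assume the following, for some constant $A\ge1$.

**(H)** We have $0<|R|\le A$ and $p<1$.

- Given $R>0$, the variable $\log R$ has a density $g$ of total variation at most $A$. It satisfies $g(t)\le Ae^{-|t|/A}$ everywhere, and $g\ge1/A$ on some interval $I$ of length $1/A$.
- Given $R<0$, the variable $\log|R|$ has a density $g_-\le A$, and $\Lambda:=2+\int|t|g_-(t)\,dt$ is finite.

**Theorem 1.** *Under (H), the mean fractions of real and of purely imaginary eigenvalues of (1) converge as $N\to\infty$ to*

$$f_{\rm re}=\int_{-\log4A}^\infty\rho(e^{-L})\,dL,\qquad f_{\rm im}=\int_{-\log4A}^\infty\rho(-e^{-L})\,dL,$$

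*with $\rho$ given by (13) below. Restricting $L=-\log|E|^2$ to an interval restricts the integrals accordingly. We have $f_{\rm re}>0$. If $-R$ also satisfies (H), then $f_{\rm im}>0$.*

The main result evaluates the escaped fraction $f=1-f_{\rm re}$ when defects are rare.

**Theorem 2.** *Under (H), with $p>0$ and a constant $C$ depending only on $A$,*

$$\tfrac13p\log\tfrac1p-Cp\log\Lambda\ \le\ f_{\rm im}\ \le\ f\ \le\ \tfrac13p\log\tfrac1p+Cp\log\Lambda .$$

*For $0\le\alpha<\beta\le\frac12$, the imaginary eigenvalues with $p^{-\alpha}\le\log(1/|E|)\le p^{-\beta}$ make up a limiting mean fraction $\frac23(\beta-\alpha)p\log\frac1p+O(p\log\Lambda)$.*

If $g$ and $g_-$ are held fixed, all the errors are $O(p)$.

A $2\times2$ picture explains the result, although the proof does not use it. The hermitean chain has Dyson's singularity at $E=0$ [10, 11, 12]. In Fisher's description [13], its states at $|E|^2=e^{-L}$ live on pairs of sites a distance of order $L^2$ apart. Each pair acts as a block

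$$\begin{pmatrix}0&1\\R_{\rm eff}&0\end{pmatrix},\qquad R_{\rm eff}=\frac{R_jR_{j+2}\cdots R_k}{R_{j+1}\cdots R_{k-1}},$$

with eigenvalues $\pm\sqrt{R_{\rm eff}}$. One defect therefore turns every pair that spans it onto the imaginary axis. A given bond is spanned by $dL/3L$ pairs on average. This rate appears in Refael and Moore's calculation of entanglement [14], and in the sign changes of Sinai's diffusion, where Cheliotis [16] proved the prediction of [15]. Integrating up to $L^2\approx1/p$ gives $\frac13\log\frac1p$ eigenvalues per defect.

The picture does not show that the remaining eigenvalues stay exactly real, and that is the main difficulty. We handle it by counting real eigenvalues with a Kac–Rice formula. Matching solutions from the two ends of the chain goes back to Halperin [17], and our change of variables is of the type used by Kunz and Souillard [18].

Throughout, $C,c>0$ depend only on $A$ unless we say otherwise. "Large $L$" means $L\ge C$.

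## 2. The random walker and its time reversal

Write $x=E^2=\pm e^{-L}$ and $\ell=\max(L,1)$. Every eigenvalue satisfies $|x|\le4A$, since (1) is similar to a matrix with off-diagonal entries of modulus $\sqrt{|R_j|}$. We consider only such $x$. The Riccati recursion for (1) is

$$y_{j+1}=\frac{r_j}{z_j},\qquad z_j=1-y_j,\qquad r_j=\frac{R_j}{x}. \tag{2}$$

It is real on both axes. Following [11, 1], we call this Markov chain on $\mathbb R\cup\{\infty\}$ the *walker*. Since $z_j=r_j/(1-z_{j+1})$, the sequence $z_j$ obeys the same recursion from right to left. The eigenvalue condition is $y_1=z_N=0$.

Define site weights $m_j$ and bond weights $b_j$, up to a common factor, by

$$b_j=m_jz_j=m_{j+1}y_{j+1};\qquad\text{then}\quad m_j=b_{j-1}+b_j,\quad \frac{m_{j+1}}{m_j}=\frac{z_j^2}{r_j}. \tag{3}$$

For $x>0$, the sign of $m_j$ changes exactly at the defects. Put $S_n=\sum_{j\le n}m_j/b_n$. If the walker starts at site 1 with $y_1e^{-L/2}$ independent of $L$, induction gives

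$$S_n=\frac{1+y_nS_{n-1}}{1-y_n},\qquad \partial_L\log|z_n|=\frac{1-S_n}2. \tag{4}$$

The first identity holds for any start.

Let $P$ and $P_-$ be the transition kernels for a positive bond and for a defect, acting on measures. Put $P_p=(1-p)P+pP_-$. If $\mu(dy)=h(y)\,dy/|y|$, we call $h$ the *log-density* of $\mu$. With $\|\cdot\|$ the total variation norm, set

$$\|\mu\|_*=\|h\|_*=\|\mu\|+\operatorname{ess\,sup}|h|,\qquad \langle\mu,\mu'\rangle=\int\frac{h(y)h'(1-y)}{|y(1-y)|}\,dy.$$

The densities $g,g_-$ are bounded, and one of $y,1-y$ is at least $\frac12$. So for each of our three kernels $K$,

$$\|K\mu\|_*\le C\|\mu\|,\qquad |\langle\mu,\mu'\rangle|\le C\|\mu\|_*\|\mu'\|_*. \tag{5}$$

For large $L$, put $u(y)=2L^{-1}\log|y|-1$. Let $\pi_\pm$ be the probability measures with log-densities

$$\frac{1\pm u(y)\operatorname{sgn}y}{2L}\,\mathbf 1_{|u(y)|\le1}. \tag{6}$$

Away from the walls $u=\pm1$, the defect-free walker moves freely. Indeed, $g$ has bounded variation, so for $|y|\ge e^{\sqrt L}$ a step of $P$ is within $Ce^{-\sqrt L}$ in total variation of the *free step* $y\mapsto-r/y$. Taking $2n$ free steps multiplies $y$ by $e^{W_n}$, where $W$ is the symmetric random walk with steps $\log(R_{j+1}/R_j)$. We shall use

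$$\|\operatorname{law}(W_n+t)-\operatorname{law}(W_n)\|\le C(1+|t|)/\sqrt n. \tag{7}$$

To see this, regard each $\log R_j$ as uniform on $I$ with probability $A^{-2}$. Except with probability $Ce^{-cn}$, at least $cn$ terms are of this kind, and their signed sum has a unimodal density of height $O(n^{-1/2})$.

The next three lemmas concern the defect-free walker. They are proved in the Appendix.

**Lemma 1.** *For each $\theta>0$ there is $C_\theta$ such that $\|P^n\delta_y-P^n\delta_{y'}\|\le\theta$ for all $y,y'$ and all $n\ge C_\theta\ell^2$. If $x>0$ is small, then for some $n$ every $P^n\delta_y$ has an almost everywhere positive density.*

Thus $P$ has a unique stationary law $\nu$. Since $P_p\ge(1-p)P$, the kernel $P_p$ also mixes uniformly, and has a unique stationary law $\nu_p$.

**Lemma 2.** *Let $L$ be large and $t\ge1$. From any start, the mean number of visits to $(0,t]$ in $L^2$ steps is at most $C(1+\log t)^2$. The mean number of visits to $[-t,0)$ is at most $CL(1+\log t)$.*

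**Lemma 3.** *(a) For $x>0$ and large $L$, the distribution functions of $\nu$ and $\pi_+$ differ by at most $CL^{-1/3}$.*

*(b) For every $x$ there is a set $B$ with $\nu(B)-\nu(1-B)\ge c_0$, where $c_0>0$ depends only on $A$.*

Fix $T=\lceil C_1\ell^2\rceil$ and $L_*=c_1p^{-1/2}$, with $C_1$ large and then $c_1$ small. By Lemma 1 we can arrange that, for $\ell\le L_*$,

$$pT\le\tfrac12,\qquad \|P_p^T\delta_y-\nu\|\le c_0/5\quad\text{for all }y. \tag{8}$$

This includes the case $p=0$, $L_*=\infty$. Let $O_p=\sum_{n<T}P_p^n$.

**Lemma 4.** *For $\ell\le L_*$ and positive measures $\mu,\mu'$,*

$$\langle O_p\mu,O_p\mu'\rangle\le C\ell\|\mu\|_*\|\mu'\|_*,\qquad \langle O_p\mu,\nu_p\rangle\le\frac C\ell\|\mu\|_*,\qquad \langle\nu_p,\nu_p\rangle\le\frac C{\ell^3}. \tag{9}$$

*Proof.* The first bound implies the others because $\nu_p=O_p\nu_p/T$. For bounded $L$ it follows from (5). So let $L$ be large and $\|\mu\|_*=\|\mu'\|_*=1$.

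Apply Lemma 2 afresh after each defect and after every $L^2$ steps. The mean number of restarts is bounded. Hence, for $t\ge1$, both $O_p\mu$ and $PO_p\mu$ give mass at most $C(1+\log t)^2$ to $(0,t]$, and at most $CL(1+\log t)^2$ to $[-t,t]$.

Now $O_p\mu\le\mu+pP_-O_p\mu+PO_p\mu$. The first two terms have bounded log-density. The third has log-density $\int_{w>0}g(\log y-\log w)\,\sigma(dw)$ at $y>0$, where $\sigma$ is the image of $O_p\mu$ under $y\mapsto1/(x(1-y))$. Since $R\le A$, we have $\sigma((0,t])\le PO_p\mu((0,At])$. By the exponential decay of $g$, the log-density of $O_p\mu$ is therefore at most $C(1+|\log y|)^2$ for $y\ge\frac12$.

The region $y\ge\frac12$ thus contributes at most $CL\sum_{k\ge0}(1+k)^4e^{-k}$ to the pairing. The region $1-y\ge\frac12$ is symmetric. ∎

We next show that the weights are localized on the scale $T$. Let $\gamma\le A$ be the log-density of $r=R/x$. With $r_j=z_jy_{j+1}$, the transition densities in the two directions are

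$$P_p(y_j,y_{j+1})=\frac{\gamma(r_j)}{|y_{j+1}|},\qquad P_p(z_{j+1},z_j)=\frac{\gamma(r_j)}{|z_j|}. \tag{10}$$

The second is $|m_j/m_{j+1}|$ times the first. Weighting a path by a ratio of site weights therefore reverses its direction. In particular, if $\mu_\phi$ has log-density $\phi$ and $y_{-n}$ has a density, then

$$\mathbb E\big[\phi(z_0)\,|m_{-n}/b_0|\big]=\big\langle P_p^n\mu_\phi,\operatorname{law}(y_{-n})\big\rangle. \tag{11}$$

An event inserted on the left becomes the same restriction on the path $z_0,z_{-1},\dots$ of the walker started from $\mu_\phi$.

For the stationary walker $(y_j)_{j\le0}$ of $P_p$, put

$$D_k=\sum_{(k-1)T\le n<kT}|m_{-n}/b_0|,\qquad D=\sum_{k\ge1}D_k,\qquad S=\sum_{j\le0}m_j/b_0.$$

**Lemma 5.** *For $\ell\le L_*$ there are events $\mathcal A_k$ with $\Pr(\mathcal A_k^c)\le Ce^{-ck}$ such that, for all $\phi\ge0$,*

$$\mathbb E[\phi(z_0)D_k]\le\frac C\ell\|\phi\|_*,\qquad \mathbb E[\phi(z_0)D_k;\mathcal A_k]\le\frac C\ell e^{-ck}\|\phi\|_*. \tag{12}$$

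*Proof.* By (11), the first expectation is $\langle O_pP_p^{(k-1)T}\mu_\phi,\nu_p\rangle$, and (9) applies.

For $k\le2$ let $\mathcal A_k$ be the sure event. Otherwise let it be the event that $y_{-iT}\in B$ for a proportion at least $\nu(B)-c_0/2$ of the indices $1\le i\le k-2$. By (8), each of these visits has conditional probability at least $\nu(B)-c_0/5$ for the forward walker. For the reversed walker the visit means $z_{-iT}\in1-B$, which has conditional probability at most $\nu(B)-4c_0/5$.

Comparison with binomial variables shows that $\mathcal A_k$ has forward probability at least $1-Ce^{-ck}$ and reversed probability at most $Ce^{-ck}$. By (5), the reversed measure at time $(k-1)T$, restricted to $\mathcal A_k$, has $*$-norm at most $Ce^{-ck}\|\phi\|_*$. Apply (9) again. ∎

For a fixed law with any $p<1$, and any fixed $x$, Lemma 5 holds with $T$ and the constants depending on both. Use $\nu_p$ in place of $\nu$, and (5) in place of (9). The Appendix proves Lemma 3(b) for $\nu_p$ in this form.

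By Borel–Cantelli, $m_j/b_0$ then decays exponentially as $j\to-\infty$, almost surely. So does $b_j/b_0=z_jm_j/b_0$. Indeed $\nu_p$ has a bounded density near 1, so (2) gives $\Pr(|z_j|>t)=O(1/t)$.

## 3. A master formula for the two axes

Take an independent copy of the stationary walker, marked by tildes. Lay it along the positive sites from right to left, so that $z_j=\tilde y_{1-j}$ for $j\ge1$. Write $z=1-y_0$ and $\tilde z=1-\tilde y_0$. The two halves form one solution of (2) when the bond joining them has $r_0=z\tilde z$. With the normalization $b_0=1$,

$$b_{-n}=\prod_{i=0}^{n-1}\frac{y_{-i}}{1-y_{-i}},\qquad b_n=\prod_{i=0}^{n-1}\frac{\tilde y_{-i}}{1-\tilde y_{-i}}.$$

The density in Theorem 1 is

$$\rho(x)=2\,\mathbb E\left[\gamma(z\tilde z)\,\frac{|\sum_jb_j|}{\sum_j|b_j|}\right]. \tag{13}$$

**Proof of Theorem 1.** Here the constants may depend on the law of $R$.

*Finite chains.* Almost surely the nonzero roots $x$ of the characteristic polynomial are simple. They are so when all $R_j>0$, so the discriminant does not vanish identically. Almost surely none is shared with a proper initial or final segment of the chain. For example, a root shared with $[1,k]$ would also be a root for the independent segment $[k+2,N]$.

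Fix a bond $k$. Compute $z=z_k$ from the left end and $\tilde z=y_{k+1}$ from the right end. Neither involves $R_k$, and the root condition is $R_k=xz\tilde z$. By (4) and its mirror image,

$$\big|\partial_L\log|xz\tilde z|\big|=\frac{|\sum_jm_j|}{2|b_k|}=\frac{|\sum_jb_j|}{|b_k|}.$$

Share each root among the bonds with weights $|b_k|/\sum_j|b_j|$. In the $k$th share, change variables from $\log|R_k|$ to $L$ by the area formula. Each root gives two eigenvalues. The mean number of eigenvalues per unit $L$ on either axis is therefore the sum over $k$ of (13), computed with the two finite halves meeting at bond $k$.

*The limit at fixed $x$.* By uniform mixing, the walker started at $y_1=0$ can be coupled to agree with a stationary one after a finite time $\tau$. The decay proved above gives $b_\tau/b_k\to0$ in probability as $k\to\infty$. Hence $\sum_{j\le k}b_j/b_k$ and $\sum_{j\le k}|b_j/b_k|$ differ from their stationary versions by $o(1)$ in probability. The same holds on the right. The integrand in (13) is bounded, so dominated convergence proves the formula on bounded intervals of $L$.

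*Small eigenvalues.* Almost surely at most one eigenvalue is zero. The product of the others is $\pm d_N$, where

$$d_N=R_1R_3\cdots R_{N-1}\quad(N\text{ even}),\qquad d_N=R_{N-1}d_{N-2}+d_{N-1}\quad(N\text{ odd}).$$

By (H), $\inf_t\mathbb E\log|R+t|>-\infty$. Induction gives $\mathbb E\log|d_N|\ge-CN$. Since all eigenvalues are bounded, the mean number of nonzero ones with $|x|<e^{-L}$ is at most $CN/L$. This extends the formula to unbounded intervals.

*Positivity.* By (4), $S$ is a nonconstant Möbius function of $y_0$ unless $S_{-1}=-1$, in which case $S=1$. Since $y_0$ has a density given the past, $S$ can have an atom only at 1. Its mass is $\Pr(S_{-1}=-1)$, which is then zero by stationarity. Thus $2\sum b_j=S+\tilde S\ne0$ almost surely.

For small $x>0$, Lemma 1 shows that $\nu_p$ has an almost everywhere positive density. So $\rho(x)>0$, and $f_{\rm re}>0$. Replacing $R$ by $-R$ exchanges the axes. ∎

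We shall need other ways of sharing an eigenvalue. Let $F\ge0$ be a function of the joined configuration that is multiplied by $|\lambda|$ when all weights are multiplied by $\lambda$. Put $M[F]=\mathbb E[\gamma(z\tilde z)F]$, with $b_0=1$. By (10), moving the junction from bond 0 to bond 1 multiplies the density of the configuration by $|z_1/y_1|=|b_1/b_0|$. So $M$ is shift invariant.

Let $w_k,w'_k\ge0$ be shift-covariant shares, independent of the normalization, with $\sum w_k'=1$. For shift-invariant $F$, the usual mass transport argument gives

$$M[Fw_0]=\sum_kM[Fw_0w_k']=M\Big[Fw_0'\sum_kw_k\Big].$$

Take $F=|\sum m_j|$ and $w_k'=|b_k|/\sum|b_j|$. Then

$$\rho(x)\ge M\Big[w_0\,\Big|\sum_jm_j\Big|\Big]\qquad\text{whenever }\sum_kw_k\le1, \tag{14}$$

with equality if $\sum_k w_k=1$.

## 4. Dilute defects and the loss of real eigenvalues

A defect at the junction contributes $p\Gamma$ to $\gamma(z\tilde z)$, where

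$$\Gamma=g_-(\log|z\tilde z|-L)\,\mathbf 1_{xz\tilde z<0}.$$

As a function of either $z$ or $\tilde z$ alone, $\Gamma$ has $*$-norm at most $1+A$. For the rest of this section, let $x>0$ and $\ell\le L_*$.

Put $q_p=M[|m_0|]$. By (10) and stationarity, $q_p=\langle\nu_p,\nu_p\rangle$. With $w_k=|m_k|/\sum|m_j|$, the equality case of (14) gives

$$q_p-\rho=M\Big[w_0\Big(\sum|m_j|-\Big|\sum m_j\Big|\Big)\Big].$$

Without defects the right side vanishes and all eigenvalues are real. Thus $q_0$ is the hermitean density of states in the variable $L$, and $\int q_0\,dL=1$.

With defects, consider the defect-free block containing a median of the weights $|m_j|$. The sign of $m_j$ is constant on this block. So $\sum|m_j|-|\sum m_j|$ is at most twice the weight outside it, which is at most

$$2\sum_{k:\,R_k<0}\min\Big(\sum_{j\le k}|m_j|,\ \sum_{j>k}|m_j|\Big).$$

Shifting the $k$th term to the origin, we obtain

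$$q_p-\rho\le2pJ,\qquad J=\mathbb E[\Gamma\min(D,\tilde D)]. \tag{15}$$

We claim that for any event $\mathcal B$ determined by the left walker and auxiliary randomness independent of the right walker,

$$\mathbb E[\Gamma\min(D,\tilde D);\mathcal B]\le C\sqrt{\Pr(\mathcal B)}\,/\ell. \tag{16}$$

Start from $\min(D,\tilde D)\le\sum_{i,k}\min(D_i,\tilde D_k)$. If $i\ge k$, bound the summand by $D_i\mathbf 1_{\mathcal A_i}+\tilde D_k\mathbf 1_{\mathcal A_i^c}$, and argue symmetrically otherwise. By (12) and independence, the term contributes at most $Ce^{-c\max(i,k)}/\ell$. Bounding it instead by $\tilde D_k$ gives $C\Pr(\mathcal B)/\ell$. The geometric means of these two bounds sum to (16).

It remains to compare $q_p$ with $q_0$. Let $\zeta=(P_--P)\nu_p$. Stationarity gives $\nu_p-\nu=p\sum_{n\ge0}P^n\zeta$.

For any $\mu$ of total mass zero we have $\sum_n|P^n\mu|\le O_0\hat\mu$, where $\hat\mu=\sum_k|P^{kT}\mu|$. By (5) and (8), $\|\hat\mu\|_*\le C\|\mu\|_*$. Define $U(\mu)=\sum_{n\ge0}\langle P^n\mu,\nu\rangle$. Lemma 4 then yields

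$$|U(\mu)|\le C\|\mu\|_*/\ell,\qquad q_p-q_0=2pU(\zeta)+O(p^2\ell). \tag{17}$$

Since $\|\zeta\|_*\le C$ and $p\ell^2\le C$, equations (15)–(17) give

$$q_0-\rho\le Cp/\ell. \tag{18}$$

Each defect thus removes a bounded mean number of real eigenvalues from each octave of $L$. We now compute that number.

## 5. The band centre and the universal coefficient

Fix an octave $L_1\le L\le2L_1$ with $C_2\Lambda\le L_1\le L_*/2$, where $C_2$ is large. Put

$$\delta=L_1^{-1/3}+\Lambda/L_1+pL_1^2,$$

which we may assume is at most 1.

**Lemma 6.** *There is a function $\varepsilon(L)\in[\delta,1]$, with average at most $C\delta^c$ over the octave, having the following property. The stationary walker can be coupled to a variable $\omega$ of law $\pi_-$ so that, outside an event of probability at most $\varepsilon$:*

- *if $x>0$, then $z=\omega$ and $D\le1+\varepsilon$;*
- *if $x<0$, then $z=|\omega|$, $|S-\operatorname{sgn}\omega|\le\varepsilon$, and $|b_j|<|b_0|$ at every defect $j<0$.*

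*Proof.* Let $K=\lceil\log(1/\delta)\rceil+2$. Let $n$ be $2K$ times the value of $T$ at $2L_1$.

*Reduction to a finite chain.* Use primes for the defect-free walker started at $y'_{-n}=0$. By (8), we can make it agree with the stationary walker on $[-KT,0]$, with no defect there, except with probability $C(2^{-K}+pn)$. Lemma 5, with $\phi=\mathbf 1_{|u|\le1}$, gives

$$\Pr\Big(\sum_{k>K}D_k>e^{-cK},\ |u(z)|\le1\Big)\le Ce^{-cK}.$$

The condition $|u(z)|\le1$ will hold once $|z|=|\omega|$, so we may assume the sum is at most $e^{-cK}$. By (3), $|b_j|\le\sum_{i\le j}|m_i|\le e^{-cK}|b_0|$ for $j\le-KT$. This gives the assertion about defects.

For $x>0$ the $m_j'$ have one sign, so $D\le|S_0'|+e^{-cK}$. For $x<0$ all $y_j'\le0$, and (4) gives $|S_j'|\le1$. Hence $|S-S_0'|\le2e^{-cK}$. It remains to find the joint law of $z'_0$ and $S'_0$.

*Comparison of the two axes.* Let $d=2\lceil L_1^{11/6}\rceil$, and use the same bonds for both signs of $x$ up to time $-d$. As a ratio of characteristic polynomials,

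$$z'_{-d}=\prod_i(1-x_i/x)\Big/\prod_i(1-\hat x_i/x).$$

Here $x_i,\hat x_i>0$ are the nonzero roots for the hermitean chains on $[-n,-d]$ and $[-n,-d-1]$.

The mean number of these roots below $e^{-L_1/2}$ is at most $C+Cn\int_{L_1/2}^\infty q_0\,dL$. To see this, join many independent copies of either chain. Each junction is a hermitean perturbation of rank two, and Theorem 1 applies to the long chain. By (9), the bound is at most $CK$.

Let $\varepsilon_0(L)$ be the probability that $L$ is within $\sqrt{L_1}$ of some $-\log x_i$ or $-\log\hat x_i$. Its average over the octave is then at most $CK/\sqrt{L_1}$. Outside that event,

$$\log|1-x_i/x|=\max(0,L+\log x_i)+O(e^{-\sqrt{L_1}}),$$

and the same estimate holds after differentiation in $L$, and for the $\hat x_i$. The main terms do not depend on the sign of $x$. So, up to $O(ne^{-\sqrt{L_1}})$, both $\log|z'_{-d}|$ and $S'_{-d}$ agree on the two axes, and $S'_{-d}$ is an odd integer by (4). This integer is $\pm1$, since $|S'|\le1$ for $x<0$. Its sign is that of $z'_{-d}$ for $x>0$, by (3).

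*Smoothing.* Divide each half of the support of $\pi_+$ into intervals of logarithmic length about $L^{5/6}$. By (8) and Lemma 3(a), for $x>0$ we can couple $y'_{-d}$ to a variable $v$ of law $\pi_+$ in the same interval, except with probability $C(L^{-1/6}+2^{-K})$. Up to a further exception of probability $CL^{-1/6}$, we then have on both axes

$$\log|y'_{-d}|=\log|v|+O(L^{5/6}),\qquad S'_{-d}=-\operatorname{sgn}v+O(1/L).$$

Since $\log|v|$ is uniform on $[0,L]$, the last $d$ steps can be taken to be free, except with probability $C\sqrt d/L\le CL^{-1/12}$. By (4), each such step reverses $S'$ up to $O(e^{-\sqrt L})$. As $d$ is even, $S'_0=-\operatorname{sgn}v+O(1/L)$.

By (7), at a cost $CL^{-1/12}$ we can arrange that $|y_0'|=|v|e^{W}$, where $W$ is a copy of $W_{d/2}$ independent of $v$. The law of $-ve^W$ is within $C\,\mathbb E|W|/L$ of $\pi_-$. Passing from $|y'_0|$ to $|z_0'|$ shifts each half-line by one. This costs $O(1/L)$, the total variation of the Lebesgue density of $\pi_-$.

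A maximal coupling now produces $\omega$. All errors are covered by $\varepsilon=\min\{1,C(\varepsilon_0+\delta^c)\}$. ∎

Let $\omega,\tilde\omega$ be the independent variables attached to the two walkers. Let $\kappa_\pm$ be the density of $\log|\omega\tilde\omega|-L$ on the event $\pm\omega\tilde\omega>0$. By (6), these densities are $C/L^2$-Lipschitz, and

$$\kappa_+(0)=\frac1{4L}\int_{-1}^1(1-u^2)\,du=\frac1{3L},\qquad \kappa_-(0)=\frac1{4L}\int_{-1}^1(1-u)^2du=\frac2{3L}. \tag{19}$$

Hence $\int g_-\kappa_\pm=\kappa_\pm(0)+O(\delta/L)$. Also, averaging $g_-(\log|\omega|+t)$ over $\omega$ gives at most $1/L$, for every $t$. An exceptional event of probability $\varepsilon$ for the other walker therefore costs at most $\varepsilon/L$.

**The imaginary axis.** In (14), let $w_k=1$ if $k$ is a defect at which $|b_k|$ is strictly larger than at every other defect. Otherwise let $w_k=0$. Suppose the junction is a defect, both walkers satisfy the conclusions of Lemma 6, and $\omega\tilde\omega>0$. Then $w_0=1$ and $|\sum m_j|=|S+\tilde S|\ge2-2\varepsilon$. By (19), $\rho(-e^{-L})\ge p(\frac23-C\varepsilon)/L$. Thus

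$$\int_{L_1}^{2L_1}\rho(-e^{-L})\,dL\ge\tfrac23p\log2-Cp\delta^c. \tag{20}$$

**The real axis.** On the exceptional event of the left walker use (16). Outside it use $z=\omega$ and $\min(D,\tilde D)\le1+\varepsilon$. Then replace $\tilde z$ by $\tilde\omega$. By (19),

$$J\le\big(\tfrac23+C\sqrt\varepsilon\big)/L. \tag{21}$$

Next we evaluate $U(\zeta)$. The variable $e^L/\omega$ has law $\pi_+$. Multiplying it by a positive $R$ gives $\pi_+$, and by a negative $R$ gives $\pi_-$, up to $C\Lambda/L$ in the $*$-norm. Put $\mu_0=\pi_+-\pi_-$. By Lemma 6 and (5), $\|\zeta+\mu_0\|_*\le C\varepsilon$. Hence (17) gives

$$U(\zeta)=-U(\mu_0)+O(\varepsilon/L).$$

The quantity $U(\mu_0)$ can be read off from the way $\nu$ changes with $L$. Start a defect-free walker at $y_1=e^{L/2}R_0$, with $R_0$ an independent positive bond, and write $u=u(z_n)$. By (4), $\partial_Lu=-(S_n+u)/L$. Therefore

$$\partial_L(1-u^2)_+=\frac{2uS_n+2u^2}{L}\,\mathbf 1_{|u|\le1}.$$

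Here $S_n=\operatorname{sgn}(z_n)\sum_{j\le n}|m_j/b_n|$, and the log-density of $\mu_0$ is $L^{-1}u\operatorname{sgn}(z)\mathbf 1_{|u|\le1}$. By (11), the first term on the right has mean $2\sum_{k<n}\langle P^k\mu_0,\operatorname{law}(y_{n-k})\rangle$. By (5) and Lemma 1, this tends to $2U(\mu_0)$ uniformly on the octave.

Integrate in $L$ and let $n\to\infty$. With expectations under $\nu$,

$$-\int_{L_1}^{2L_1}U(\mu_0)\,dL=\int_{L_1}^{2L_1}\mathbb E[u^2;|u|\le1]\,\frac{dL}L-\frac12\Big[\mathbb E(1-u^2)_+\Big]_{L_1}^{2L_1}.$$

By Lemma 3(a), the distribution function of $u$ is within $O(\delta)$ of the uniform one on $[-1,1]$. The right side is therefore $\frac13\log2+O(\delta)$. Combining this with (15), (17) and (21) gives

$$\int_{L_1}^{2L_1}\big(q_0-\rho(e^{-L})\big)\,dL\le\big(\tfrac43-\tfrac23\big)p\log2+Cp\delta^c. \tag{22}$$

The upper bound (22) on the loss from the real axis matches the lower bound (20) on the gain of the imaginary axis.

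**Proof of Theorem 2.** By enlarging $C$ we may assume that $p$ is small. Take as many consecutive octaves as fit between $C_2\Lambda$ and $L_*$. Their number $n$, even if it is zero, satisfies $n\log2=\frac12\log\frac1p+O(\log\Lambda)$. Each of the three terms of $\delta$ varies geometrically from octave to octave, so $\sum\delta^c\le C$. Summing (20) gives the lower bound on $f_{\rm im}$.

For the upper bound, write $f=\int(q_0-\rho(e^{-L}))\,dL$. The range $L>L_*$ contributes at most $\int_{L_*}^\infty q_0\,dL\le Cp$, by (9). The chosen octaves are covered by (22). The rest contributes at most $Cp\log\Lambda$, by (18).

Finally, sum (20) over the chosen octaves inside $2p^{-\alpha}\le L\le2p^{-\beta}$. This gives the lower bound in the last assertion. Subtracting the lower bounds for the complementary ranges from the upper bound on $f$ gives the matching upper bound. ∎

## 6. Two examples

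Consider first the neural network model of [3], on an open chain. The amplitudes are independent, their moduli are uniform on $[u_0,1]$ with $0\le u_0<1$, and each is independently negative with probability $\vartheta\in(0,1)$. Both $R$ and $-R$ satisfy (H), with $g=g_-$ independent of $\vartheta$. Theorem 1 thus proves that both axes carry a positive mean fraction of the eigenvalues. Since $p=2\vartheta(1-\vartheta)$, Theorem 2 gives, for every fixed $u_0$,

$$f=\tfrac23\vartheta\log\tfrac1\vartheta+O(\vartheta).$$

The second example follows the question in [1] most literally, by letting the support of the amplitudes cross zero. Take $s_j,t_j$ independent and uniform on $[-a,1]$, with $a$ small. Then $p=2a/(1+a)^2$.

Let $h(t)=|t|e^t\mathbf 1_{t<0}$. The density $g$ is a mixture of $h(t)$ and $h(t-2\log a)$ in the ratio $1:a^2$, so $h/2\le g\le2h$. Also $g_-(t)=h(t-\log a)$. Thus (H) holds with $A$ independent of $a$, and $\Lambda=\log\frac1a+O(1)$. Theorem 2 gives

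$$f=\tfrac23a\log\tfrac1a+O\big(a\log\log\tfrac1a\big).$$

Here the defects are weak as well as rare, yet the leading coefficient is unchanged.

## 7. Conclusion

Under (H), the limiting mean fraction of eigenvalues leaving the real axis is determined by (13). For rare defects with fixed laws of the moduli it equals $\frac13p\log\frac1p+O(p)$. The logarithm comes from the band centre, where each defect moves about $\frac23\log2$ eigenvalues per octave of $L$ from one axis to the other. The eigenvalues lying on neither axis form a fraction $O(p)$.

Several questions remain. We have treated only the mean count on an open chain, and not its fluctuations or the ring. The term of order $p$ should involve the crossover at $L\sim p^{-1/2}$, where a pair spans several defects. Finally, the model $R=\pm1$ has no disorder in the moduli, so our walker does not diffuse. Does its escaped fraction tend to zero with $p$ at all?

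## Appendix: The walker without defects

For large $L$ we discard the event that $|\log R_j|>\log^2L$ for one of the $O(L^2)$ bonds concerned. Its probability is $O(L^{-10})$. Two steps of (2) give

$$y_{j+2}=\frac{r_{j+1}}{r_j}\,\frac{y_j-1}{1+(y_j-1)/r_j}. \tag{A.1}$$

For either sign of $x$, it follows that $|y_j|>e^{0.9L}$ implies $|y_{j+2}|>e^{0.8L}$. As long as $|y_0|,|y_2|,\dots,|y_{2n-2}|\le e^{0.9L}$, iteration gives

$$y_{2n}=e^{W_n}\Big(y_0-\sum_{k=0}^{n-1}e^{-W_k}\Big), \tag{A.2}$$

where $W_k$ differs from the free walk by $O(ke^{-L/20})$. The free steps have variance in $[c,C]$ and uniform exponential tails. The standard random walk estimates below are therefore uniform under (H).

**Proof of Lemma 1.** For the first assertion, it suffices to show that any two starts can be coupled with probability at least $c$ at a common time at most $C\ell^2$.

*Large $L$.* Fix a small $\eta>0$ and put $n=\lceil L^2\rceil$. Let $G$ be the set of $y<0$ with $|\log|y|-L/2|\le3\eta L$.

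Consider the broken line that falls from 0 to $-0.7L$ at time $n/2$ and rises to $-0.2L$ at time $n$. By the invariance principle, $W$ stays within $\eta L$ of it with probability at least $c(\eta)$. If $|y_0|\le e^{0.6L}$, then (A.2) applies throughout and gives $y_{2n}\in G$.

A single step leads into $\{|y|\le e^{0.6L}\}$, both from its complement and from $G$. Use two passages of length $2n$, and insert one single step before or between them. Every start then reaches $G$ at time $4n+1$ with probability at least $c(\eta)$.

From two points of $G$, run $\lceil\eta L^2\rceil$ further double steps. They are free except with probability $C\eta$, by Kolmogorov's inequality. By (7), the resulting laws differ by at most $C\sqrt\eta$. A small fixed $\eta$ gives the coupling.

*Bounded $L$.* Call $r$ admissible if $\log(xr)$ is interior to $I$. Suppose admissible steps carry $y$ to a point $y^*\ne0,\infty$. Varying the last step shows that $P^n\delta_y$ has a density bounded below near $y^*$. This persists under small changes of $y$, $x$ and $I$. By compactness, it is enough to carry any two starts to one such point in the same number of steps.

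If some admissible $r$ is less than $\frac14$, then $y\mapsto r/(1-y)$ has an attracting fixed point. After a first step that avoids the repelling point, both orbits converge to it. A small change in one final step makes them meet.

Otherwise all these maps are elliptic, with rotation angle $\arccos(1/(2\sqrt r))$, which is strictly monotone in $r$. For large $n$, the $n$th iterate of any start then sweeps the whole projective line as $r$ varies. This finishes the coupling. It also proves the second assertion, since this case occurs for all small $x>0$. ∎

**Proof of Lemma 2.** We may assume $t\le e^{L/4}$, and treat even and odd times separately. An excursion begins when $|y|\le e^{L/2}$ and ends when $|y|>e^{0.8L}$. By (A.1), the free walk must fall by at least $L/4$ between consecutive excursions. The number of disjoint such falls in $L^2$ steps has a geometric tail. It is therefore enough to bound the visits in one excursion, during which (A.2) holds.

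From a point of $(0,t]$, with probability at least $c$ the walk $W$ falls below $-1-\log t$ within $C(1+\log t)^2$ steps. By (A.2), $y$ is then negative for the rest of the excursion. Repeated trials give the first bound.

Once $y_0<0$, equation (A.2) gives $\log|y_{2n}|\ge W_n-\min_{k<n}W_k$. Reverse the order of the steps. The probability that the excursion is still running and $|y_{2n}|\le t$ is at most

$$\Pr\Big(\max_{k\le n}W_k\le1+\log t\Big)\le C(1+\log t)/\sqrt n,$$

where $W$ is now the free walk. Summing over $n\le L^2$ gives the second bound. ∎

**Proof of Lemma 3.** (a) Let $\eta=L^{-1/3}$. Let $\lambda$ be the image of $\nu$, restricted to $y>0$, under $y\mapsto L^{-1}\log y$. Take $\phi\in C^3$ supported in $[\eta,1-\eta]$.

If either $y_0$ or $y_2$ lies in $[e^{\eta L},e^{(1-\eta)L}]$, then by (A.1) both are positive and

$$\log y_2=\log y_0+\log(R_1/R_0)+O(e^{-\eta L/3}).$$

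The increment $\log(R_1/R_0)$ is centred and independent of $y_0$. Stationarity and Taylor's formula give $|\int\phi''\,d\lambda|\le C\|\phi\|_{C^3}/L$.

Let $\lambda_\eta$ be $\lambda$ convolved with a smooth even mollifier supported in $[-\eta,\eta]$. Take for $\phi$ the mollified tent function with corners at $2\eta$, $v$ and $1-2\eta$, and slopes $1-2\eta-v$ and $2\eta-v$. Then $\lambda_\eta(v)$ differs from the linear interpolation of its values at $2\eta$ and $1-2\eta$ by $O(\eta^{-2}/L)=O(\eta)$.

Lemma 2, applied in the stationary state, gives $\lambda_\eta(2\eta)\le C\eta$. Hence $\lambda_\eta(v)=av+O(\eta)$ on this range, for a bounded constant $a$.

Lemma 2 also gives $\nu(|y|\le e^{4\eta L})\le C\eta$. One step maps $\{|y|\ge e^{(1-3\eta)L}\}$ into that set, so it too has mass $O(\eta)$. Elsewhere, one step reverses the sign of $y$ and sends $v=L^{-1}\log|y|$ to $1-v+O(\eta)$. The negative side therefore has profile $a(1-v)$, up to $O(\eta)$ in distribution function. The total mass forces $a=1+O(\eta)$, which gives $\pi_+$.

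(b) For $x<0$ the negative half-line is invariant, and we take it for $B$. For $x>0$ and large $L$, take $B=(e^{L/2},\infty)$. By (a), $\nu(B)$ is close to $\frac38$ and $\nu(1-B)$ is close to $\frac18$.

For bounded $L$, stationarity gives

$$\big|\mathbb E|y|^{it}\big|=\big|\mathbb E|R|^{it}\big|\cdot\big|\mathbb E|1-y|^{it}\big|.$$

The laws of $\log|1-y|$ are uniformly tight, because $\nu$ has a bounded density near 1 and $r$ is bounded. So for a fixed small $t>0$ the last factor is at least $\frac12$. The first factor on the right is at most $1-c$, by (H). Thus the laws of $y$ and $1-y$ are at total variation distance at least $c$, which provides $B$. The same argument applies to $\nu_p$ for any fixed law and fixed $x$. ∎
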